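\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Spectral Collapse of Empirical Laplacians]{Spectral Collapse of Empirical Laplacians with Non-Even Kernels on Lipschitz Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Laplacian eigenmaps are built from the bottom of the spectrum of a graph Laplacian
\[
D_{\epsilon,n}f(p)=\frac{1}{n\epsilon^{d+2}}\sum_{j=1}^nK\Bigl(\frac{p-X_j}{\epsilon}\Bigr)(f(X_j)-f(p)).
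\]
Akwei--Rogers--Teplyaev proved pointwise limit theorems for these operators that allow kernels without symmetry and domains with singular boundary. We show that such theorems extend to the spectrum on all Lipschitz domains only when the kernel is even. We take $d\geq2$, uniformly distributed sample points, and $K$ bounded, nonnegative, compactly supported, centered, and bounded away from zero near the origin.

For every such $K$ that is not even, and all $N\geq1$ and $0<\delta<1$, we construct a bounded Lipschitz domain, smooth except at one point, on which the averaged operator $D_\epsilon$ has at least $\epsilon^{1-d+\delta}$ eigenvalues of modulus at most $\epsilon^N$ for all small $\epsilon$. Almost surely the same is eventually true of $D_{\epsilon_n,n}$ if $\epsilon_n\to0$ and $n\epsilon_n^{d+\delta}\geq1$. For $D_\epsilon$ we also prove bounds in the opposite direction. On any bounded Lipschitz domain there are $O(\epsilon^{1-d})$ such eigenvalues. The worst exponent of the spectral gap is comparable to the Lipschitz constant when that constant is large, and on $C^1$ domains the gap stays bounded below.
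\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

To compute a Laplacian eigenmap in the sense of Belkin--Niyogi~\cite{BN03}, one joins nearby sample points by weighted edges and uses as coordinates a few eigenvectors of the resulting graph Laplacian, namely those with eigenvalues closest to zero. The usual justification is a limit theorem. For i.i.d.\ points $X,X_1,X_2,\dots$ in $\R^d$ and a kernel $K$, consider
\begin{align}
D_{\epsilon,n}f(p)&=\frac{1}{n\epsilon^{d+2}}\sum_{j=1}^nK\Bigl(\frac{p-X_j}{\epsilon}\Bigr)(f(X_j)-f(p)),\\
D_\epsilon f(p)&=\frac1{\epsilon^{d+2}}\E K\Bigl(\frac{p-X}{\epsilon}\Bigr)(f(X)-f(p)).
\end{align}
For the Gaussian kernel on a closed manifold, Gin\'e--Koltchinskii~\cite{GK06} and Belkin--Niyogi~\cite{BN08} showed that these quantities approximate the Laplacian of a smooth function $f$.

Akwei--Rogers--Teplyaev~\cite{ART} extended this theory in two directions. First, the kernel need not have any symmetry. Under moment conditions, the cancellation $\int K(t)t\,dt=0$ is enough for $D_\epsilon f(p)$ to converge at interior points to $\Delta_Kf(p)$, where $\Delta_K$ is a second order operator, and the fluctuations of $D_{\epsilon,n}f(p)$ are asymptotically Gaussian. Second, the sample points may lie in a set $S$ with boundary. At $p\in\partial S$ the limit then involves the tangent cone $\mathbb A(p)$, and the role of a Neumann condition is played by
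\begin{equation}\label{eq:cancel}
\nabla f(p)\cdot\int_{\mathbb A(p)}K(-t)t\,dt=0.
\end{equation}
Pointwise results at singular boundary points for the Gaussian kernel may be found in Pal--Tewodrose~\cite{PT}.

These theorems fix $f$ and $p$, so they make no assertion about the eigenvalues on which an eigenmap depends. For radial kernels the eigenvalues are known to behave well on every bounded Lipschitz domain. Diaconis--Lebeau--Michel~\cite{DLM} proved a spectral gap of the expected order for the indicator function of a ball, and Garc\'ia Trillos--Slep\v cev~\cite{GTS} proved convergence of empirical eigenvalues to Neumann eigenvalues. Michel~\cite{Mi} studied the gap on domains with cusps. All three works use reversibility of the underlying random walk. It is natural to ask whether, as in~\cite{ART}, symmetry of $K$ can be replaced by cancellation.

We show that it cannot, and that this failure occurs for each individual kernel that is not even. Throughout, $d\geq2$, a domain is a connected open set, and $X$ is uniformly distributed on a bounded Lipschitz domain $S$. We say $S$ has Lipschitz constant at most $\Lambda>0$ if near each boundary point it is, in some orthonormal coordinates, the region above the graph of a $\Lambda$-Lipschitz function. We call a Borel function $K$ \emph{admissible} if
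\[
K\geq0\text{ is bounded and compactly supported},\quad \liminf_{t\to0}K(t)>0,\quad \int K(t)t\,dt=0,
\]
and \emph{even} if $K(t)=K(-t)$ a.e. We regard $D_\epsilon$ as an operator on $L^2(S)$ and $D_{\epsilon,n}$ as a matrix acting on functions on the sample. Their eigenvalues may be complex. We write $\cN(D,r)$ for the number of eigenvalues of $D$ of modulus at most $r$, counted with algebraic multiplicity. For admissible $K$ our results are as follows.
\begin{itemize}
\item If $K$ is not even, $N\geq1$ and $0<\delta<1$, there is a domain with Lipschitz constant at most $C_KN/\delta$ on which
\begin{equation}\label{eq:collapse}
\cN(D_\epsilon,\epsilon^N)\geq\epsilon^{1-d+\delta}\quad\text{for all small }\epsilon.
\end{equation}
Almost surely $D_{\epsilon_n,n}$ eventually satisfies the same bound, provided $\epsilon_n\to0$ and $n\epsilon_n^{d+\delta}\geq1$ (Theorem~\ref{thm:main}).
\item The exponent $1-d$ is optimal, because $\cN(D_\epsilon,\epsilon)=O(\epsilon^{1-d})$ on every bounded Lipschitz domain (Theorem~\ref{thm:count}).
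\item The Lipschitz constant must grow linearly with $N$, because on a domain with constant at most $\Lambda$ the nonzero eigenvalues of $D_\epsilon$ have modulus at least $c\epsilon^{C_K\Lambda}$. On a $C^1$ domain they have modulus at least $c$ (Theorem~\ref{thm:gap}).
\item The eigenvalues of $D_\epsilon$ converge to those of a realization of $\Delta_K$ with discrete spectrum on every bounded Lipschitz domain if and only if $K$ is even (Corollary~\ref{cor:iff}).
\end{itemize}

The domain in~\eqref{eq:collapse} depends on $K$, $N$ and $\delta$, but not on $\epsilon$. Its boundary is $C^\infty$ except at a single point, where it is tangent to a hyperplane to infinite order. For continuous $K$ the pointwise theory of~\cite{ART} therefore applies at every point of $\overline S$, see Remark~\ref{rem:pointwise}. Nevertheless all eigenvalues used by an eigenmap of fixed dimension tend to zero. No finite list of moment conditions that holds for a smooth radial kernel prevents this. Indeed, adding to such a kernel a small multiple of a high odd derivative of a narrow radial bump leaves any prescribed number of moments unchanged and destroys evenness.

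Section~\ref{sec:trap} contains the construction. Piatnitski--Zhizhina~\cite{PZ} determined the effective velocity of a walk with a non-symmetric jump kernel in a periodic medium, and we use correctors of the same kind as theirs. We observe that \emph{every} non-even admissible kernel has a layered medium in which the velocity has a nonzero component along the layers. Since this medium is constant in the direction of transport, it can be imitated by the region above a Lipschitz graph. We line the wall of a narrow cone with it, so that the wall carries the walk towards the vertex. That boundary drift can trap a process at a vertex is known from the work of Varadhan--Williams~\cite{VW} on reflected Brownian motion. Our use of powers of a Lyapunov function follows the study of walks in a quadrant in~\cite{AIM,CMW}. In those papers the boundary drift is part of the data, whereas here it must be produced by the shape of the domain.

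In Section~\ref{sec:collapse} we attach many cones to one domain and pass from traps to eigenvalues. Without reversibility there is no min-max principle for this step. Mehta--Schulman~\cite{MS} showed that the relation between a bottleneck and the spectral gap of a nonnegative matrix loses a power of the size of the matrix. We use determinants to prove an estimate with a similar loss that counts many eigenvalues and also applies to integral operators. Section~\ref{sec:bounds} proves the bounds in the opposite direction, which concern $D_\epsilon$ only.

\section{A cone that traps the random walk}\label{sec:trap}

Put $k(t)=K(-t)$. An invertible linear change of variables, together with multiplication of $K$ by a positive constant, changes our operators only by a constant factor. It changes Lipschitz constants of domains by at most a factor depending on the linear map. We may thus assume from now on that
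\begin{equation}\label{eq:norm}
k(t)=0\text{ for }|t|>1,\qquad \int k(t)t\,dt=0,\qquad \int k(t)t_it_j\,dt=2\delta_{ij}.
\end{equation}
These conditions are invariant under rotations. We write points as $x=(y,z)\in\R^{d-1}\times\R$ and jumps as $t=(t',t_d)$, and we set $\T=\R/2\pi\mathbb Z$. For an open set $\Omega$ and $a>0$ let
\[
L^a_\Omega u(x)=\int k(t)\one_\Omega(x+at)\bigl(u(x+at)-u(x)\bigr)\,dt.
\]
This generates a continuous time walk whose jumps out of $\Omega$ are suppressed, and $L^\epsilon_S=|S|\epsilon^2D_\epsilon$. In this section $c,C$ denote positive constants depending only on $k$.

\begin{theorem}\label{thm:trap}
Suppose $K$ is admissible, satisfies~\eqref{eq:norm} and is not even. After a rotation, there are $C_1$ and $a_0\in(0,1)$ for which the following holds. For each $\alpha\geq2$ there are a smooth, positive, $C_1\alpha$-Lipschitz function $\gamma$ on $\R^{d-1}$ with $\gamma(y)\geq4|y|$, a continuous function $U$ on $\Omega=\{z>\gamma(y)\}$, and a number $z_0$ such that, on $\Omega$,
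\begin{gather}
z/2\leq U\leq 2z,\qquad |U(x)-U(\tilde x)|\leq C_1\ \text{ if }|x-\tilde x|\leq1,\label{eq:Usize}\\
L^a_\Omega (U^\alpha)\leq-U^{\alpha-2}\quad\text{ if }z\geq z_0\text{ and }a_0\leq a\leq1.\label{eq:lyap}
\end{gather}
\end{theorem}

The proof rests on the following lemma about a flat wall, which we establish afterwards. In it, $\nu$ is the inward normal of the wall, $s$ is the distance in that direction, $\theta$ is the phase of a periodic modulation, and $g$ is the fraction of space that the domain will occupy.

\begin{lemma}\label{lem:wall}
Under the hypotheses of Theorem~\ref{thm:trap}, after a rotation there are $\zeta\in\R^{d-1}\setminus\{0\}$, numbers $\ell>1$ and $\kappa,c_0>0$, a function $g:\R\times\T\to[0,1]$ and a smooth function $w:\R\times\T\times\R^{d-1}\to\R$ with these properties.
\begin{enumerate}
\item $g(s,\theta)$ is nondecreasing in $s$, vanishes for $s\leq1$, is continuous on $\{s>1\}$, and equals $1$ for $s\geq\ell$.
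\item For $s\geq\ell$, $w(s,\theta,\nu)$ is a concave function of $s$ alone, with derivative at least~$\kappa$.
\item For $1\leq s\leq\ell+2$, $\theta\in\T$ and $|\nu|=1$, writing $\tau=\nu\cdot t'$ and $\theta'=\theta+\zeta\cdot t'$,
\begin{equation}\label{eq:I}
I:=\int k(t)g(s+\tau,\theta')\bigl[t_d+w(s+\tau,\theta',\nu)-w(s,\theta,\nu)\bigr]dt\leq-c_0.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
We first represent $g$ by rapidly oscillating graphs. There are smooth functions $\rho_J:\T\to[1,\ell]$ such that, for every $s\neq1$,
\begin{equation}\label{eq:young}
\one_{\{\rho_J<s\}}\to g(s,\cdot)\quad\text{weak-$*$ in }L^\infty(\T)\text{ as }J\to\infty.
\end{equation}
To obtain them, cut $\T$ into $J$ equal arcs. On the arc with midpoint $\theta_i$ take a function whose distribution function under normalized length is $g(\cdot,\theta_i)$. Then approximate the result to within $1/J$ in $L^1(\T)$ by a smooth function with values in $[1,\ell]$. Continuity of $g$ off $\{s=1\}$ gives~\eqref{eq:young}.

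For $0<\xi\leq\frac14$ define, on $\{z>0\}$,
\[
s(x)=\frac{\xi z}2-\frac{|y|^2}{2\xi z},\qquad \nu(x)=-\frac y{\xi z},\qquad U(x)=z+w\bigl(s(x),\zeta\cdot y,\nu(x)\bigr),
\]
and let $\Omega=\{z>0:s(x)>\rho_J(\zeta\cdot y)\}$. This is the region above the graph of
\[
\gamma(y)=\xi^{-1}\Bigl(\rho_J(\zeta\cdot y)+\sqrt{\rho_J(\zeta\cdot y)^2+|y|^2}\Bigr)\geq4|y|.
\]
On $\Omega$ we have $\xi z>2$, $|\nu|<1$ and $1<s\leq\xi z/2$. For $x\in\Omega$ and $|t|\leq1$, direct computation with $\nu=\nu(x)$ gives
\begin{equation}\label{eq:ds}
\begin{split}
s(x+t)-s(x)&=\nu\cdot t'+\frac\xi2(1+|\nu|^2)t_d-\frac{|t'+\xi t_d\nu|^2}{2\xi(z+t_d)},\\
\nu(x+t)-\nu(x)&=-\frac{t'+\xi t_d\nu}{\xi(z+t_d)}.
\end{split}
\end{equation}
In particular $|s(x+t)-s(x)|<2$. The function $w$ has bounded gradient on $\{s\geq1,|\nu|\leq1\}$, so $|w|\leq Cs$ there. It follows that~\eqref{eq:Usize} holds whenever $\xi\leq c$.

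Our aim is to choose $J$ so that
\begin{equation}\label{eq:drift}
L^a_\Omega U(x)\leq-\frac c{\xi z}\quad\text{whenever }\xi\leq\frac1J,\quad 1-\frac1J\leq a\leq1,\quad x\in\Omega,\quad \xi z\geq J.
\end{equation}
Suppose first that $s(x)>\ell+2$. Then $s>\ell$ throughout the unit ball about $x$, and no jump is suppressed. By concavity of $w$, together with~\eqref{eq:norm} and~\eqref{eq:ds}, for $\frac12\leq a\leq1$ we have
\[
L^a_\Omega U(x)\leq w'(s(x))\int k(t)\bigl(s(x+at)-s(x)\bigr)dt\leq-\frac{\kappa a^2}{\xi(z+1)}\leq-\frac{\kappa}{8\xi z}.
\]

For the remaining points we claim there is $J\geq4$ such that $L^a_\Omega U(x)\leq-c_0/2$ whenever $s(x)\leq\ell+2$ and the conditions in~\eqref{eq:drift} hold. If not, choose a counterexample $(\xi_J,a_J,x_J)$ for each $J$, and let $\Omega_J,U_J,s_J,\nu_J$ be the corresponding objects. Along a subsequence,
\[
s_J(x_J)\to s\in[1,\ell+2],\qquad \zeta\cdot y_J\to\theta\text{ in }\T,\qquad \nu_J(x_J)\to\nu.
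\]
Here $|\nu|=1$, because $|\nu_J|^2=1-2s_J/(\xi_Jz)$. By~\eqref{eq:ds}, uniformly for $|t|\leq1$, we have $s_J(x_J+a_Jt)\to s+\nu\cdot t'$, and $U_J(x_J+a_Jt)-U_J(x_J)$ converges to the square bracket in~\eqref{eq:I}.

Consider any weak-$*$ limit point of the functions $t\mapsto\one_{\Omega_J}(x_J+a_Jt)$ on the unit ball. The convergence~\eqref{eq:young} is preserved by composition with the maps $t\mapsto\zeta\cdot y_J+a_J\zeta\cdot t'$, by Fubini's theorem and the continuity of translation and dilation in $L^1$. So on a closed cube where $s_-<s+\nu\cdot t'<s_+$, with $s_\pm\neq1$, the limit point lies between $g(s_-,\theta')$ and $g(s_+,\theta')$. Shrinking the cubes shows that it equals $g(s+\nu\cdot t',\theta')$ almost everywhere, since the hyperplane $s+\nu\cdot t'=1$ is a null set. Hence $L^{a_J}_{\Omega_J}U_J(x_J)\to I\leq-c_0$, which is a contradiction. This proves the claim and therefore~\eqref{eq:drift}.

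Fix this $J$, which depends only on $k$, and set $a_0=1-1/J$. Taylor's theorem, \eqref{eq:Usize} and~\eqref{eq:drift} show that, for $z$ large in terms of $\alpha$ and $\xi$,
\[
L^a_\Omega(U^\alpha)\leq\alpha U^{\alpha-1}L^a_\Omega U+C\alpha^2(U+C)^{\alpha-2}\leq\alpha U^{\alpha-2}\Bigl(-\frac c{2\xi}+2C\alpha\Bigr).
\]
Taking $\xi$ to be a small constant multiple of $1/\alpha$ gives~\eqref{eq:lyap}. Finally, $|\nabla\gamma|\leq C/\xi\leq C_1\alpha$.
\end{proof}

It remains to construct the wall. The hypothesis that $K$ is not even enters only through the next lemma. Let
\[
\psi(\zeta)=\int k(t)(1-e^{i\zeta\cdot t})\,dt,\qquad\zeta\in\R^d,
\]
and note that $\re\psi(\zeta)>0$ for $\zeta\neq0$.

\begin{lemma}\label{lem:ratchet}
If $K$ is admissible and not even, then after a rotation there are $\zeta\in\R^{d-1}\setminus\{0\}$, $v>0$ and a function $\chi(\theta)=\re(Be^{i\theta})$ such that, with $\theta'=\theta+\zeta\cdot t'$,
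\begin{gather}
\int k(t)\bigl[t_d\cos\theta'+\chi(\theta')-\chi(\theta)\bigr]dt=0\quad\text{for all }\theta,\label{eq:cell}\\
\frac1{2\pi}\int_\T\int k(t)\cos\theta'\,\bigl[\chi(\theta')-\chi(\theta)\bigr]dt\,d\theta=-v.\label{eq:velocity}
\end{gather}
\end{lemma}

\begin{proof}
The function $q=\im(1/\psi)=|\psi|^{-2}\int k(t)\sin(\zeta\cdot t)\,dt$ is smooth and odd on $\R^d\setminus\{0\}$. It is not identically zero, because $k$ is not even. It is therefore nonconstant on some sphere about the origin. As $d\geq2$, this sphere is connected, so there are $\zeta\neq0$ and a unit vector $e\perp\zeta$ with $\partial_eq(\zeta)<0$. Rotate so that $e=e_d$.

Since $\int k(t)t_de^{i\zeta\cdot t}dt=i\partial_d\psi(\zeta)$, equation~\eqref{eq:cell} holds with $B=i\partial_d\psi(\zeta)/\psi(\zeta)$. The left side of~\eqref{eq:velocity} is then
\[
\tfrac12\re\bigl(B\overline{\psi(\zeta)}\bigr)=\tfrac12|\psi(\zeta)|^2\,\partial_dq(\zeta)<0.\qedhere
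\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wall}]
Take $\zeta,v,\chi$ from Lemma~\ref{lem:ratchet}. Fix a smooth function $G$ with $G(r)=e^r/2$ for $r\leq0$, $G'(r)>0$ for $r<1$, and $G(r)=1$ for $r\geq1$. Put $b=1+\sup|G''|$. Let $\omega\geq0$ be smooth, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Choose $A\in C_c^\infty(0,1)$ so large that $\int_\R(vG^2A^2-b\omega G)>0$, and define $W$ by
\[
W'(r)=\frac1{G(r)^2}\int_{-\infty}^r(vG^2A^2-b\omega G),\qquad W(0)=2b.
\]
Then $W=b/G$ on $(-\infty,0]$. On $[1,\infty)$ the function $W$ is concave and its derivative is bounded below by a positive constant. Moreover
\begin{equation}\label{eq:ode}
GW''+2G'W'-vGA^2=-b\quad\text{on }(-\infty,2].
\end{equation}

For a small $\sigma\in(0,\frac12]$ write $r=\sigma s$ and set, provisionally,
\[
g(s,\theta)=G(r)\bigl(1+\sigma A(r)\cos\theta\bigr),\qquad
w(s,\theta,\nu)=W(r)+\sigma A(r)\chi(\theta)+\sigma^2\chi_2(r,\theta,\nu).
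\]
The smooth function $\chi_2$ will be chosen below. It will be independent of $\sigma$ and will vanish for $r$ outside the support of $A$. Since $G'$ is bounded below on that support, $g$ is nondecreasing in $s$ when $\sigma$ is small, and so takes values in $(0,1]$.

On $(-\infty,2]$ each derivative of $G$ is $O(G)$ and each derivative of $W$ is $O(1/G)$. Thus, uniformly for $r\leq2$, $|\nu|=1$ and $|t|\leq1$,
\[
\frac{g(s+\tau,\theta')}{G}=1+\sigma\Bigl(\frac{G'}G\tau+A\cos\theta'\Bigr)+\sigma^2\Bigl(\frac{G''}{2G}\tau^2+\frac{(GA)'}G\tau\cos\theta'\Bigr)+O(\sigma^3),
\]
where $G$ and $A$ are evaluated at $r$. Similarly, the square bracket in~\eqref{eq:I} equals
\begin{multline*}
t_d+\sigma\bigl(W'\tau+A[\chi(\theta')-\chi(\theta)]\bigr)\\
+\sigma^2\bigl(\tfrac12W''\tau^2+A'\tau\chi(\theta')+\chi_2(r,\theta',\nu)-\chi_2(r,\theta,\nu)\bigr)+O(\sigma^3/G).
\end{multline*}
We multiply these expansions and integrate against $k$. By~\eqref{eq:norm}, the functions $t_d$, $\tau$ and $t_d\tau$ have integral zero and $\tau^2$ has integral $2$. The term of order $1$ therefore vanishes, and by~\eqref{eq:cell} so does the term of order $\sigma$. By~\eqref{eq:velocity}, the coefficient of $\sigma^2$ in $I/G$ is
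\[
\frac{G''}{2G}\int k\,t_d\tau^2\,dt+W''+\frac{2G'}GW'-vA^2+P+\int k\,\bigl[\chi_2(r,\theta',\nu)-\chi_2(r,\theta,\nu)\bigr]dt.
\]
Here $P=\sum_{j=\pm1,\pm2}P_j(r,\nu)e^{ij\theta}$ collects the nonzero Fourier modes of the terms not involving $\chi_2$. It is real, and its coefficients are smooth in $r$, affine in $\nu$, and zero outside the support of $A$. The real function $\chi_2=\sum_jP_je^{ij\theta}/\psi(j\zeta)$ makes the last two terms cancel. Using~\eqref{eq:ode} and $|\int k\,t_d\tau^2dt|\leq2$, we may now fix $\sigma$ so small that
\[
I\leq\sigma^2(|G''|-b)+O(\sigma^3)\leq-\sigma^2/2\qquad\text{for all }s\leq2/\sigma.
\]

Finally we cut off the exponential tail of $g$. Choose $s_*\geq1$ with $\|k\|_1G(-\sigma s_*)\leq\sigma^2/4$, and replace $g$ by zero on $\{s\leq-s_*\}$. For $s\geq-s_*$ this removes from $I$ those $t$ for which $s+\tau\leq-s_*$. For such $t$ we have $s+\tau\leq s\leq0$. On this range $w=b/G$ is decreasing, so the square bracket is at least $t_d\geq-1$. The removed density is at most $G(-\sigma s_*)$. Hence $I$ increases by at most $\sigma^2/4$. Translating $s$ by $s_*+1$ gives the lemma, with $\ell=\sigma^{-1}+s_*+1$ and $c_0=\sigma^2/4$.
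\end{proof}

\section{Collapse of the spectrum}\label{sec:collapse}

We can now prove our main result. From here on $c,C$ may depend on $K$, $S$, $N$ and $\delta$, but not on $\epsilon$ or $n$, while $C_K$ depends only on $K$.

\begin{theorem}\label{thm:main}
Let $d\geq2$ and suppose $K$ is admissible and not even. For all $N\geq1$ and $0<\delta<1$ there is a bounded domain $S\subset\R^d$, with Lipschitz constant at most $C_KN/\delta$, such that the following hold for uniform sampling on $S$.
\begin{enumerate}
\item The boundary $\partial S$ is $C^\infty$ except at one point, where it is tangent to a hyperplane to infinite order.
\item For all sufficiently small $\epsilon$ we have $\cN(D_\epsilon,\epsilon^N)\geq\epsilon^{1-d+\delta}$.
\item If $\epsilon_n\to0$ and $n\epsilon_n^{d+\delta}\geq1$, then almost surely $\cN(D_{\epsilon_n,n},\epsilon_n^N)\geq\epsilon_n^{1-d+\delta}$ for all large $n$.
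\end{enumerate}
\end{theorem}

Traps are converted into eigenvalues by the following lemma, whose proof is given after that of the theorem.

\begin{lemma}\label{lem:count}
Let $\mu$ be a finite Borel measure on $\R^d$ with total mass $M$, and let $b\geq1$. Let $T$ be an integral operator on $L^2(\mu)$ whose kernel takes values in $[0,b]$ and whose degree function $\mathsf d=T1$ takes values in $[1/b,b]$. Put $L=T-\mathsf d$. Suppose $u_1,\dots,u_m$ are bounded and nonnegative, the sets $E_i=\{u_i>0\}$ are disjoint and have positive measure, and $Lu_i\geq-\eta u_i$ on $E_i$. If $0<\eta\leq r\leq1/(16b)$, then
\[
\cN(L,r)\geq\frac m2-C_b\frac{M\eta}r,
\]
where $C_b$ depends only on $b$.
\end{lemma}

On a bounded Lipschitz domain, $L^\epsilon_S$ has this form with $T(p,q)=k((q-p)/\epsilon)$ and $d\mu=\epsilon^{-d}\one_S\,dq$. The interior cone condition allows us to take $b$ independent of small $\epsilon$. The empirical operator $|S|\epsilon^2D_{\epsilon,n}$ has the same kernel, with $\mu=|S|(n\epsilon^d)^{-1}\sum_j\delta_{X_j}$. In both cases $M=|S|\epsilon^{-d}$.

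\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\delta'=\delta/(4d)$ and $\alpha=(N+d+4)/\delta'$, and take $\gamma,\Omega,U,a_0$ from Theorem~\ref{thm:trap}. Let $\vartheta$ be a smooth, nondecreasing, $1$-Lipschitz function with $\vartheta(u)=\min(u,0)$ for $|u|\geq1$. For large $R$, the function $\gamma_R=\vartheta(\gamma-R)$ takes values in $[-R,0]$ and is supported in $\{|y|\leq R/2\}$. Below height $-1$, the region above its graph agrees with $\Omega-Re_d$.

Put $h_j=a_0^j$, $R_j=h_j^{-\delta'}$ and $r_j=h_jR_j$. The balls $B(e_1/j,1/(10j^2))$ in $\R^{d-1}$ are disjoint. For $j\geq j_0$, with $j_0$ large, the $j$th of them contains
\[
m_j\geq c(j^2r_j)^{1-d}
\]
disjoint balls $B(y_{ji},r_j)$. Define
\[
\Phi(y)=\sum_{j\geq j_0}\sum_{i=1}^{m_j}h_j\gamma_{R_j}\Bigl(\frac{y-y_{ji}}{h_j}\Bigr).
\]
This function is $C_1\alpha$-Lipschitz, is smooth away from the origin, and satisfies $|\Phi(y)|\leq e^{-c/|y|}$. Take a smooth bounded convex domain $S_0\subset\{z>0\}$ whose boundary contains $\{|y|\leq2,\,z=0\}$, and let
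\[
S=S_0\cup\{\Phi(y)<z\leq0\}.
\]
Then (1) and the bound on the Lipschitz constant hold.

Given a small $\epsilon$, choose $j$ with $a=\epsilon/h_j\in(a_0,1]$ and write $R=R_j$. For each $i\leq m_j$ use the coordinates $x$ defined by $p=(y_{ji},-r_j)+h_jx$. In these coordinates $S$ agrees with $\Omega$ on $\{|y|<R,\ z<R-1\}$. Consequently $L=L^\epsilon_S$ agrees with $L^a_\Omega$ at points of $\Omega$ with $z\leq R/2$. Define
\[
u_i=\bigl(1-(4U/R)^\alpha\bigr)_+
\]
on $\Omega\cap\{z<R-1\}$, and extend it by zero to the rest of $S$. By~\eqref{eq:Usize}, $u_i$ vanishes for $z\geq R/2$, so the sets $\{u_i>0\}$ are disjoint. Where $u_i>0$ we have
\begin{equation}\label{eq:test}
Lu_i\geq-(4/R)^\alpha L(U^\alpha).
\end{equation}
If $z\geq z_0$, the right side is nonnegative by~\eqref{eq:lyap}. If $z<z_0$, it is at least $-CR^{-\alpha}$, while $u_i\geq\frac12$. Hence $Lu_i\geq-\eta u_i$ with $\eta=C\epsilon^{N+d+4}$. Lemma~\ref{lem:count} with $r=\epsilon^{N+3}$ now gives
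\[
\cN(L,\epsilon^{N+3})\geq m_j/2-C\epsilon\geq\epsilon^{1-d+\delta}
\]
for small $\epsilon$, because $j=O(\log(1/\epsilon))$ and $\delta'(d-1)<\delta$. Since $D_\epsilon$ is a constant multiple of $\epsilon^{-2}L$, this proves (2).

For (3), write $\epsilon=\epsilon_n$ and let $L_n=|S|\epsilon^2D_{\epsilon,n}$. Condition on a sample point $X_l$, and suppose it lies in one of the sets $\{u_i>0\}$ and has $z\geq z_0$. Then $L_n(U^\alpha)(X_l)$ is a sum of $n-1$ independent terms. With $U=U(X_l)\leq R$, each term is bounded by $CU^{\alpha-1}/(n\epsilon^d)$. The sum has variance at most $CU^{2\alpha-2}/(n\epsilon^d)$ and, by~\eqref{eq:lyap}, mean at most $-U^{\alpha-2}/2$. By Bernstein's inequality it is positive with probability at most $\exp(-cn\epsilon^d/R^2)$.

The same inequality shows that the empirical degree at $X_l$ is within a factor of $2$ of $\mathsf d(X_l)$, except with probability $2e^{-cn\epsilon^d}$. Each set $\{u_i>0\}$ has volume at least $c\epsilon^d$, so it contains a sample point except with probability $e^{-cn\epsilon^d}$. Our hypothesis gives $m_j\leq n$ for large $n$, and
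\[
n\epsilon^d/R^2\geq n\epsilon^{d+\delta/2}\geq n^{\delta/(2d+2\delta)}.
\]
The sum of all these exceptional probabilities over $l$, $i$ and $n$ is therefore finite. Outside the exceptional events, the argument following~\eqref{eq:test} applies to $L_n$ without change. The Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{remark}\label{rem:pointwise}
Suppose also that $K$ is continuous, and let $f\in C^2(\R^d)$. On the domain just constructed, $D_\epsilon f(p)$ has a finite limit at every interior point, and at every boundary point where~\eqref{eq:cancel} holds. At interior points and smooth boundary points this follows from \cite[Corollary~4.6 and Theorem~4.11]{ART}. At the origin, replacing $S$ by a half-space changes $D_\epsilon f(0)$ by $O(e^{-c/\epsilon})$, so \cite[Theorem~4.5]{ART} applies. The central limit theorem \cite[Theorem~2.1]{ART} also holds at every interior point, for all the bandwidths in part (3).
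\end{remark}

To prove Lemma~\ref{lem:count} we recall two classical results. For a Hilbert--Schmidt operator $B$ with eigenvalues $\beta_j$, let $\det_2(I-B)=\prod_j(1-\beta_j)e^{\beta_j}$.

\begin{theorem}[{\cite[Chapter~IV]{GoK}, \cite{DHK}}]\label{thm:det}
We have $|\det_2(I-B)|\leq\exp(\frac12\|B\|_{HS}^2)$. If $B$ has spectral radius less than $1$, then
\begin{equation}\label{eq:trace}
\log{\det}_2(I-B)=-\sum_{j\geq2}\frac{\tr B^j}j.
\end{equation}
If $L_0$ is bounded and $V$ is Hilbert--Schmidt, then $\det_2(I-(\lambda-L_0)^{-1}V)$ is holomorphic on the resolvent set of $L_0$. On a connected open subset where it is not identically zero, its zeros are the spectrum of $L_0+V$. They are eigenvalues, and their orders are the algebraic multiplicities.
\end{theorem}

\begin{lemma}[{\cite[Section~3.9, Lemma~$\alpha$]{Ti}}]\label{lem:landau}
Suppose $F$ is holomorphic on $|\lambda-\lambda_0|\leq\varrho$ and $|F|<e^H|F(\lambda_0)|$ there, with $H>1$. Then for $|\lambda-\lambda_0|\leq\varrho/4$,
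\[
\frac{F'(\lambda)}{F(\lambda)}=\sum_j\frac1{\lambda-\lambda_j}+O(H/\varrho),
\]
where $\lambda_j$ runs over the zeros of $F$ in $|\lambda-\lambda_0|\leq\varrho/2$ and the implied constant is absolute.
\end{lemma}

By Jensen's formula, the sum in this lemma has $O(H)$ terms.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Constants in this proof depend only on $b$, and we note that $M\geq b^{-2}$. Let $\widetilde T=\sum_i\one_{E_i}T\one_{E_i}$. For $\re\lambda>-1/b$ put
\[
B(\lambda)=(\lambda+\mathsf d)^{-1}T,\qquad F(\lambda)={\det}_2(I-B(\lambda)),
\]
and define $\widetilde B$ and $\widetilde F$ in the same way from $\widetilde T$. Eigenfunctions of $B(\lambda)$ with nonzero eigenvalue are bounded, and if $\re\lambda>0$ then $B(\lambda)$ has norm at most $b/(b+\re\lambda)<1$ on $L^\infty$. So $F$ has no zeros with $\re\lambda>0$, and its zeros are the eigenvalues of $L$ in $\re\lambda>-1/b$. For real $\lambda>0$ we may use~\eqref{eq:trace}, in which
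\begin{equation}\label{eq:loops}
0\leq\tr B(\lambda)^j=\int\prod_{l\in\mathbb Z/j\mathbb Z}\frac{T(p_l,p_{l+1})}{\lambda+\mathsf d(p_l)}\,d\mu^{\otimes j}\leq b^2M\Bigl(\frac b{b+\lambda}\Bigr)^{j-1}.
\end{equation}
Thus $F(\lambda_0)\geq e^{-CM}$ at $\lambda_0=1/(16b)$. For $\re\lambda\geq-1/(2b)$ we have $\|B(\lambda)\|_{HS}^2\leq CM$, and hence $|F(\lambda)|\leq e^{CM}$. Lemma~\ref{lem:landau} with $\varrho=1/(2b)$ yields
\begin{equation}\label{eq:logder}
\eta\frac{F'(\eta)}{F(\eta)}=\sum_j\re\frac\eta{\eta-\lambda_j}+O(M\eta).
\end{equation}
The sum has $O(M)$ terms. Since $\re\lambda_j\leq0$, each term lies between $0$ and $\min(1,\eta/|\lambda_j|)$. The same arguments give~\eqref{eq:logder} for $\widetilde F$ and its zeros. For $F$ we conclude that
\[
\eta F'(\eta)/F(\eta)\leq\cN(L,r)+CM\eta/r.
\]

The operator $\widetilde B(\lambda)$ is a direct sum of blocks $B_i(\lambda)$ on $L^2(E_i)$ and a zero block, so $\widetilde F$ is the product of the corresponding determinants. For real $\lambda$ each block is compact and preserves positivity. Our hypothesis says that $B_i(-\eta)u_i\geq u_i$, so the spectral radius of $B_i(-\eta)$ is at least $1$. The spectral radius of $B_i(\lambda)$ is less than $1$ for $\lambda>0$, and it is continuous in $\lambda$ by compactness. It therefore equals $1$ at some $\lambda\in[-\eta,0]$, and by the Krein--Rutman theorem $1$ is then an eigenvalue. Hence $\widetilde F$ has at least $m$ zeros in $[-\eta,0]$, and~\eqref{eq:logder} gives
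\[
\eta\widetilde F'(\eta)/\widetilde F(\eta)\geq m/2-CM\eta.
\]

Finally, the kernels satisfy $0\leq\widetilde T\leq T$. The integral in~\eqref{eq:loops} then shows that each difference $\tr B(\lambda)^j-\tr\widetilde B(\lambda)^j$ is nonincreasing for $\lambda>0$. So $\log F-\log\widetilde F$ is nondecreasing, that is, $F'/F\geq\widetilde F'/\widetilde F$. Combining the last two displays proves the lemma.
\end{proof}

\section{Bounds on arbitrary Lipschitz domains}\label{sec:bounds}

We now show that Theorem~\ref{thm:main} is close to the worst that can happen. In this section $K$ is any admissible kernel, $L=L^\epsilon_S=T-\mathsf d$, and $(Z_s)_{s\geq0}$ is the walk generated by $L$. As we saw in the proof of Lemma~\ref{lem:count}, the spectrum of $L$ in a fixed neighborhood of zero consists of eigenvalues of finite multiplicity. The corresponding generalized eigenfunctions are bounded, because $T$ maps $L^2$ to $L^\infty$.

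\begin{theorem}\label{thm:gap}
Let $K$ be admissible and let $S$ be a bounded domain with Lipschitz constant at most $\Lambda$. For small $\epsilon$, zero is a simple eigenvalue of $D_\epsilon$, and every other point $\lambda$ of the spectrum satisfies
\[
|\lambda|\geq c\,\epsilon^{C_K\Lambda}.
\]
If $\Lambda\leq1/C_K$, and in particular if $S$ is a $C^1$ domain, then $|\lambda|\geq c$.
\end{theorem}

\begin{proof}
Under the normalization~\eqref{eq:norm}, put $\beta=2$ if $\Lambda\leq1/(2\sqrt d)$ and $\beta=2+4d\Lambda$ otherwise. Lemma~\ref{lem:escape} below provides a compact set $S'\subset S$ whose hitting time $\tau$ satisfies $\sup_p\E_p\tau\leq C\epsilon^{-\beta}$. Let $u$ be a real Borel function with $\inf u=0$ and $\sup u=1$. By Dynkin's formula,
\[
1\leq\osc_{S'}u+C\epsilon^{-\beta}\|Lu\|_\infty.
\]
By Lemma~\ref{lem:interior}, either $\|Lu\|_\infty>\theta\epsilon^2$ or $\osc_{S'}u\leq1-\theta$. In both cases $\|Lu\|_\infty\geq c\epsilon^\beta$. Evaluating $Lu$ where $u$ is nearly extremal shows that $\inf Lu\leq0\leq\sup Lu$, so $\|Lu\|_\infty\leq\osc_SLu$. Taking real and imaginary parts, we obtain
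\[
\osc_Su\leq C\epsilon^{-\beta}\osc_SLu
\]
for every bounded complex function $u$, where $\osc_Su=\sup_{p,q\in S}|u(p)-u(q)|$. Hence any eigenvalue of $L$ with a nonconstant eigenfunction has modulus at least $c\epsilon^\beta$. Also, $Lu$ is constant only if $u$ is constant, so zero is algebraically simple. Dividing by $|S|\epsilon^2$ gives the result.
\end{proof}

\begin{lemma}\label{lem:escape}
With $\beta$ as above, there is a compact set $S'\subset S$ whose hitting time satisfies $\sup_{p\in S}\E_p\tau\leq C\epsilon^{-\beta}$ for small $\epsilon$.
\end{lemma}

\begin{proof}
We use a barrier of Hopf type. On $\{z>0\}$ let $\varrho=2\Lambda|y|/z$. If $\beta=2$, set $Q=z^2(1-\varrho^2)$, so that $\Delta Q=2-8(d-1)\Lambda^2>0$. Otherwise set $Q=z^\beta(e^{-d\varrho^2}-e^{-d})$. Then
\begin{multline*}
z^{2-\beta}e^{d\varrho^2}\Delta Q=\beta(\beta-1)\bigl(1-e^{-d(1-\varrho^2)}\bigr)\\
+(4\beta-6)d\varrho^2+4d^2\varrho^4+8d\Lambda^2(2d\varrho^2-d+1).
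\end{multline*}
For $\frac12\leq\varrho^2\leq1$ all terms are nonnegative and the last is positive. For $\varrho^2\leq\frac12$ the first term exceeds $8d^2\Lambda^2$, so the sum is again positive. In either case $\Delta Q\geq cz^{\beta-2}$ on the cone $\{\varrho\leq1\}$. By Taylor's theorem there is $z_1\geq2$ such that
\[
L^1_{\R^d}Q=\Delta Q+O(z^{\beta-3})\geq c\quad\text{on }\{\varrho\leq1,\ z\geq z_1\}.
\]
Let $H=(Q-z_1^\beta)_+$ on $\{z>0\}$ and $H=0$ elsewhere. The set $\{H>0\}$ lies in this truncated cone, and $L^1_{\R^d}H\geq c$ on it.

There is $r_0>0$ such that each $p\in S$ has a rotation $O_p$ with $p+O_px\in S$ whenever $z>\Lambda|y|$ and $|x|<2r_0$. All points $p+O_px$ with $z\geq2\Lambda|y|$ and $r_0/2\leq|x|\leq r_0$ then lie in a single compact set $S'\subset S$. Define
\[
h_p(q)=H\bigl(O_p^{-1}(q-p)/\epsilon\bigr)\one_{\{|q-p|<r_0\}},\qquad h=\sup_{p\in S}h_p.
\]
The function $h$ is lower semicontinuous and $0\leq h\leq C\epsilon^{-\beta}$. Suppose $q\notin S'$ and $h_p(q)>0$, so that $|q-p|<r_0/2$. Since $h_p$ is nonnegative and vanishes outside $S$, suppressing jumps out of $S$ can only increase its drift. Thus $Lh_p(q)\geq c$. Taking the supremum over such $p$ in $Th(q)\geq Th_p(q)\geq\mathsf d(q)h_p(q)+c$ shows that $Lh\geq c\one_{\{h>0\}}$ on $S\setminus S'$. Dynkin's formula gives
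\[
\E_p\int_0^\tau\one_{\{h>0\}}(Z_s)\,ds\leq C\epsilon^{-\beta}.
\]
From any $p$, a fixed number of short jumps in directions close to $O_pe_d$ leads into $\{h_p>0\}$. So $\mathbb P_p(h(Z_1)>0)\geq c$, and by the Markov property
\[
c\,\E_p\tau\leq\E_p\int_0^\tau\one_{\{h>0\}}(Z_{s+1})\,ds\leq1+C\epsilon^{-\beta}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:interior}
For each compact set $S'\subset S$ there is $\theta>0$ with the following property. If $\epsilon\leq\theta$ and a Borel function $u:S\to[0,1]$ satisfies $\|Lu\|_\infty\leq\theta\epsilon^2$, then $\osc_{S'}u\leq1-\theta$.
\end{lemma}

\begin{proof}
Otherwise there are counterexamples $(\epsilon_j,u_j)$ with $\theta=1/j$. Extend them by zero and pass to a weak-$*$ limit $u$. Testing against $C_c^\infty(S)$ and using~\eqref{eq:norm} shows that $u$ is harmonic in $S$. It is enough to prove that $u_j\to u$ uniformly on $S'$. For then $u$ attains both of the values $0$ and $1$, contrary to the strong maximum principle.

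Fix $s>0$, write $\epsilon=\epsilon_j$, and let $Y_j$ be the displacement at time $s/\epsilon^2$ of the free walk, which is generated by $L^\epsilon_{\R^d}$. Stop this walk when it has moved a distance $\frac12\dist(S',\partial S)$. Dynkin's formula and Doob's inequality give
\[
|u_j(p)-\E u_j(p+Y_j)|\leq Cs\qquad(p\in S'),
\]
with $C$ independent of $s$ and of large $j$.

The absolutely continuous part of the law of $Y_j$ has Fourier transform
\[
e^{-s\psi(\epsilon\zeta)/\epsilon^2}-e^{-s\|k\|_1/\epsilon^2}.
\]
This converges to $e^{-s|\zeta|^2}$ in $L^2$. Indeed, on $|\epsilon\zeta|\leq1$ we can use $\re\psi(\epsilon\zeta)\geq c|\epsilon\zeta|^2$ and dominated convergence, and elsewhere the expression is bounded by $s\epsilon^{-2}|\hat k(\epsilon\zeta)|e^{-cs/\epsilon^2}$. So the law of $Y_j$ converges to a Gaussian law in total variation, and $\E u_j(p+Y_j)\to e^{s\Delta}u(p)$ uniformly on $S'$. Letting $s\to0$ proves the required convergence.
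\end{proof}

Next we show that the number of small eigenvalues is controlled by the size of the boundary layer.

\begin{theorem}\label{thm:count}
If $K$ is admissible and $S$ is a bounded Lipschitz domain, then $\cN(D_\epsilon,\epsilon)\leq C\epsilon^{1-d}$ for small $\epsilon$.
\end{theorem}

\begin{proof}
Let $E=\{p\in S:\dist(p,\partial S)<2\epsilon\}$. With $d\mu=\epsilon^{-d}\one_S\,dq$ we have $\mu(E)\leq C\epsilon^{1-d}$. Let $\tau$ be the time of the first jump that lands in $E$. Since $L(|p|^2)=2d\epsilon^2$ off $E$ and the jump rates are bounded below, $\E_p\tau\leq C\epsilon^{-2}$.

From any point within $3\epsilon$ of $\partial S$ we have $\tau\leq1$ with probability at least $c$. To see this, note that if the distance is less than $\epsilon$ then any jump lands in $E$. Otherwise a bounded number of short jumps towards a nearest boundary point suffices. By the Markov property, the expected time spent within $3\epsilon$ of $\partial S$ before $\tau$ is at most $C$.

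The walk killed at time $\tau$ has generator $L_0=L-T\one_E$. Its Green operator $\mathcal G=(-L_0)^{-1}$ on bounded functions therefore satisfies
\[
\|\mathcal G\|_{\infty\to\infty}\leq C\epsilon^{-2},\qquad \mathcal GT\one_E=1,\qquad \|\mathcal G[T(\cdot,q)]\|_\infty\leq C\quad(q\in E).
\]
For $|\lambda|\leq c\epsilon^2$ we have $(\lambda-L_0)^{-1}=(I+\lambda\mathcal G)^{-1}\mathcal G$, and the first factor has norm at most $2$ on bounded functions. The operator $\lambda-L_0$ is also invertible on $L^2$, because it is Fredholm of index zero and its null vectors are bounded. It follows that $B(\lambda)=(\lambda-L_0)^{-1}T\one_E$ has a kernel that is bounded by $C$, vanishes for $q\notin E$, and has rows of $L^1(\mu)$ norm at most $2$.

Put $F(\lambda)=\det_2(I-B(\lambda))=\det_2(I-\one_EB(\lambda))$. By Theorem~\ref{thm:det},
\[
\log|F(\lambda)|\leq C\mu(E)\qquad\text{for }|\lambda|\leq c\epsilon^2.
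\]
At $\lambda_0=\epsilon^3$ the kernel is nonnegative. Its row integrals are $\E_pe^{-\lambda_0\tau}\leq1-c\epsilon^3$, since $\tau$ is at least the time of the first jump. So~\eqref{eq:trace} gives
\[
-\log F(\lambda_0)\leq C\mu(E)\sum_{j\geq2}\frac{(1-c\epsilon^3)^{j-1}}j\leq C\mu(E)\log(1/\epsilon).
\]
Apply Jensen's formula on the disc of radius $c\epsilon^2/2$ about $\lambda_0$. Each eigenvalue of $D_\epsilon$ of modulus at most $\epsilon$ gives a zero of $F$ within $C\epsilon^3$ of $\lambda_0$, and so contributes at least $\frac12\log(1/\epsilon)$. The number of these eigenvalues is therefore at most $C\mu(E)$.
\end{proof}

We finish by identifying the admissible kernels for which the pointwise theory has a spectral counterpart on all Lipschitz domains. That evenness is sufficient follows from a standard variational argument, as in~\cite{GTS}. The new assertion is that it is necessary.

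\begin{cor}\label{cor:iff}
For $d\geq2$, an admissible kernel $K$ and uniform sampling, the following are equivalent.
\begin{enumerate}
\item $K$ is even.
\item On every bounded Lipschitz domain and for every $m$, the $m$th eigenvalue of $D_\epsilon$, in order of modulus, converges to the $m$th eigenvalue of
\[
\Delta_K=\frac1{2|S|}\sum_{i,j}\Bigl(\int K(t)t_it_j\,dt\Bigr)\partial_i\partial_j
\]
with the conormal boundary condition.
\item On every bounded Lipschitz domain, $\liminf_{\epsilon\to0}\cN(D_\epsilon,1)<\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
The limiting spectrum in (2) is discrete, so (2) implies (3). Theorem~\ref{thm:main} shows that (3) implies (1). Now assume (1) and~\eqref{eq:norm}. Then $-|S|D_\epsilon$ is self-adjoint, with quadratic form
\[
\mathcal E_\epsilon(u)=\frac1{2\epsilon^2}\int_S\int k(t)\one_S(p+\epsilon t)|u(p+\epsilon t)-u(p)|^2\,dt\,dp.
\]
For $u\in C^\infty(\overline S)$, a dense subspace of $H^1(S)$, we have $\mathcal E_\epsilon(u)\to\int_S|\nabla u|^2$. If $u_\epsilon\to u$ in $L^2$, then mollification on compact subsets and Jensen's inequality give $\liminf\mathcal E_\epsilon(u_\epsilon)\geq\int_S|\nabla u|^2$.

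By Ponce~\cite[Theorem~1.2]{Po}, if $\epsilon\to0$ along a sequence and both $\|u_\epsilon\|_2$ and $\mathcal E_\epsilon(u_\epsilon)$ are bounded, then $(u_\epsilon)$ is relatively compact in $L^2(S)$. That result is stated for radial kernels on bounded Lipschitz domains with $d\geq2$. It applies here because $k$ dominates a multiple of the indicator function of a ball. These three facts imply convergence of the min-max values, which are eigenvalues for small $\epsilon$ since the essential spectrum of $-|S|D_\epsilon$ lies above $c\epsilon^{-2}$. This proves (2).
\end{proof}

\end{document}
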